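# Second-order direct search in $\mathcal O(n^2\epsilon^{-3})$ evaluations, and a matching deterministic lower bound for $n\gtrsim\log^2(1/\epsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many exact function values a deterministic method needs to find a point of $\mathbb R^n$ where the gradient norm is at most $\epsilon_g$ and no Hessian eigenvalue is below $-\epsilon_H$. The objective is bounded below and has a Lipschitz continuous Hessian. Assuming also a Lipschitz gradient, Gratton, Royer, and Vicente proved a bound of $\mathcal O(n^5\max\{\epsilon_g^{-3},\epsilon_H^{-3}\})$ for a direct-search method, and left its sharpness open.

We give a direct-search method with a finite-difference search step that needs $\mathcal O(n^{4/3}\epsilon_g^{-3/2}+n^2\epsilon_H^{-3})$ evaluations. It uses neither the tolerances nor the problem constants. Our main result is that every deterministic method needs $\Omega(n^2\epsilon_H^{-3})$ evaluations, whatever the value of $\epsilon_g$, provided $\epsilon_H$ is small and $n$ exceeds a constant times $\log^2(1/\epsilon_H)$. In these dimensions the two bounds match up to a constant factor whenever $\epsilon_g$ is at least of order $n^{-4/9}\epsilon_H^2$. This includes the usual choices $\epsilon_g=\epsilon_H$ and $\epsilon_g=\epsilon_H^2$.

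## 1 Introduction

In derivative-free optimization, a function $f:\mathbb R^n\to\mathbb R$ must be minimized from its values alone, and the cost of a method is the number of values it requests [10]. When $f$ is smooth and nonconvex, a natural target is a point $y$ such that

$$\|\nabla f(y)\|\le\epsilon_g\quad\text{and}\quad\lambda_{\min}(\nabla^2f(y))\ge-\epsilon_H. \tag{1.1}$$

Direct-search methods compare trial points with the current iterate, and reduce a step size when none of them yields a sufficient decrease [18]. Their second-order behavior was first studied asymptotically [1, 2]. Gratton, Royer, and Vicente [14] then analyzed a method that polls along an approximate Hessian eigenvector. With the best choice of its parameters, it reaches approximate second-order optimality within

$$\mathcal O\big(n^5\max\{\epsilon_g^{-3},\epsilon_H^{-3}\}\big) \tag{1.2}$$

evaluations [14, Theorem 4.4 and Corollary 4.1]. The order $n^5\epsilon^{-3}$ is also the standard one for derivative-free trust-region methods [17, 8]. For those, the power of $\epsilon_g$ can be improved by decoupling first- and second-order steps [15].

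Better bounds come from cubic regularization with finite differences [7]. The best deterministic ones we know of are due to Doikov and Grapiglia [12], who reuse a Hessian approximation over several steps at the price of a weaker curvature guarantee. Written with two tolerances, their bounds amount to $\mathcal O(n^2\epsilon_g^{-3/2}+n^2\epsilon_H^{-3})$ without reuse, and to $\mathcal O(n^{3/2}\epsilon_g^{-3/2}+n^3\epsilon_H^{-3})$ with reuse over $n$ steps. If only the first condition in (1.1) is required, $\mathcal O(n+n^{1/3}\epsilon_g^{-3/2})$ gradients suffice. This was shown by Adil et al. [3] up to logarithmic factors, which Chen et al. [9] removed. When the gradient is also Lipschitz, randomized methods reach (1.1) with a number of function values nearly linear in $n$ [21, 23].

Less is known about lower bounds. The order $\epsilon_H^{-3}$ is sharp for trust-region and cubic regularization methods [6]. Arjevani et al. [4] established it for a broad class of derivative-based methods, using a dimension that grows in proportion to the bound itself. A deterministic method using gradients or Hessian-vector products may need order $n$ of them to leave a single saddle point; see [5, Section 7.2] and [13]. Deterministic lower bounds for making the gradient small from function values appear in [20]. None of these results says whether the $n^2$ evaluations of a Hessian approximation must be paid order $\epsilon_H^{-3}$ times.

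The first goal of this paper is to replace (1.2) by

$$\mathcal O\big(n^{4/3}\epsilon_g^{-3/2}+n^2\epsilon_H^{-3}\big), \tag{1.3}$$

assuming only that $f$ is bounded below and has a Lipschitz Hessian. We keep the acceptance test, the step size rule, and the eigenvector poll of [14]. The remaining polls are replaced by a search step, which is a finite-difference, self-tuning version of the scheme of Chen et al. [9]. The factor $n^{4/3}$ is inherited from that scheme.

The second and main goal is to show that the term $n^2\epsilon_H^{-3}$ is necessary. Let $\nu_H$ be the Lipschitz constant of the Hessian, let $\Delta$ bound the initial optimality gap, and put $N=\Delta\nu_H^2\epsilon_H^{-3}$. We prove that every deterministic method needs $\Omega(n^2N)$ evaluations to meet the curvature condition alone, as soon as $N\ge C_0$ and $n\ge C_0\ln^2N$ for an absolute constant $C_0$. If also $\epsilon_g\ge n^{-4/9}\epsilon_H^2/\nu_H$, the deterministic complexity of (1.1) is therefore $\Theta(n^2N)$.

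Section 2 presents the method and proves its global convergence. Section 3 derives (1.3), and Section 4 proves the lower bound. Unless stated otherwise, the constant in $\mathcal O(\cdot)$ may depend on $\Delta$, $\nu_H$, and the parameters of the algorithm, but not on $n$ or the tolerances. Norms are Euclidean for vectors, and are operator norms for matrices and higher derivatives. Function values are exact throughout.

## 2 A direct-search method with an accelerated search step

### 2.1 The algorithmic framework

We make two assumptions on the objective.

**Assumption 2.1** *The function $f$ is twice continuously differentiable, and $\nabla^2f$ is Lipschitz continuous with constant $\nu_H>0$.*

**Assumption 2.2** *The function $f$ is bounded below, and $f(x_0)-\inf f\le\Delta$.*

Given a radius $r>0$, let $h=r/n$ and define

$$G(x)_i=\frac{f(x+he_i)-f(x-he_i)}{2h},\qquad H(x)_{ij}=\frac{f(x+he_i+he_j)-f(x+he_i)-f(x+he_j)+f(x)}{h^2}.$$

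By Taylor's theorem, each entry of $G(x)$ has error at most $\nu_Hh^2/6$. The entry $H(x)_{ij}$ is the average of $e_i^\top\nabla^2f(x+she_i+the_j)e_j$ over $(s,t)\in[0,1]^2$, so its error is at most $\nu_Hh$. Hence

$$\|G(x)-\nabla f(x)\|\le\frac{\nu_Hr^2}{6},\qquad\|H(x)-\nabla^2f(x)\|\le\nu_Hr. \tag{2.1}$$

The search step consists of *sweeps*, each made of $T=\lceil n^{1/3}\rceil$ short moves. A sweep follows Chen et al. [9], who build on [11, 16]. We add an update of the weight $\beta_t$, of the kind used in universal gradient methods [22], so that $\nu_H$ need not be known.

**Algorithm 2.1 (Sweep)**

*Input: a point $p_0$, a symmetric matrix $H$, and a radius $r$. Set $D=r/T$, $\mathcal B=\{d:\|d\|\le D\}$, $u_0=0$, and $\beta_1=0$. For $t=1,\dots,T$:*

1. *Compute $a_t=G(p_{t-1}+u_{t-1}/2)$ and*
$$d_t\in\arg\min_{d\in\mathcal B}\ a_t^\top d+\tfrac14(d-u_{t-1})^\top H(d-u_{t-1})+\tfrac{\beta_t}2\|d-u_{t-1}\|^2.$$
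2. *Set $p_t=p_{t-1}+d_t$, $w_t=p_{t-1}+d_t/2$, $g_t=G(w_t)$, and*
$$u_t\in\arg\min_{u\in\mathcal B}\ g_t^\top u+\tfrac{\beta_t}2\|u-u_{t-1}\|^2.$$
3. *With $\hat g_t=a_t+\frac12H(d_t-u_{t-1})$, set*
$$\zeta_t=(g_t-\hat g_t)^\top(d_t-u_t)-\tfrac{\beta_t}2\big(\|d_t-u_t\|^2+\|d_t-u_{t-1}\|^2\big),\qquad\beta_{t+1}=\beta_t+\frac{\max\{\zeta_t,0\}}{2D^2}.$$

*Return the end point $p_T$ and the averages $\bar w=\frac1T\sum_tw_t$ and $\bar g=\frac1T\sum_tg_t$.*

The outer method uses the forcing function $\rho(\alpha)=c\alpha^3$.

**Algorithm 2.2 (Direct search with sweeps)**

*Choose $x_0\in\mathbb R^n$, $\alpha_{\max}\ge\alpha_0>0$, $0<\theta<1\le\gamma$, and $c>0$. For $k=0,1,\dots$, use the radius $r=\alpha_kT^{-2/3}$ in the following steps.*

1. **Search.** *Run $T^2$ sweeps with the matrix $H(x_k)$. The first starts at $x_k$, and each later one starts at the end point of its predecessor. Let $x^+$ be the last end point. If*
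$$f(x^+)<f(x_k)-c\alpha_k^3, \tag{2.2}$$
*the iteration is successful; go to Step 3.*
2. **Poll.** *Select a sweep with the smallest $\|\bar g\|$, and take its average $\bar w$ as the poll center $y_k$. Let $v_k$ be a unit eigenvector for the smallest eigenvalue of $H(y_k)$. The iteration is successful if one of the points $x^+=y_k\pm2\alpha_kv_k$ satisfies (2.2), and unsuccessful otherwise.*
3. **Update.** *After a success, set $x_{k+1}=x^+$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.*

An iteration computes at most two Hessian approximations, $2T^3\le16n$ gradient approximations, and three trial values. It thus uses at most $(n+1)(n+2)+32n^2+3\le41n^2$ evaluations. Our guarantees concern the poll centers $y_k$, whereas those of [14] concern the iterates.

### 2.2 Second-order global convergence

We first describe what one sweep achieves.

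**Lemma 2.1** *Let Assumption 2.1 hold, and suppose that $\|\nabla^2f(x)-H\|\le2\nu_HT^2r$ whenever $\|x-p_0\|\le r$. Then*

$$f(p_t)\le f(p_0)+10\nu_Hr^3\qquad(0\le t\le T), \tag{2.3}$$

$$f(p_T)\le f(p_0)-r\|\bar g\|+10\nu_Hr^3, \tag{2.4}$$

$$\|\nabla f(\bar w)\|\le\|\bar g\|+\nu_Hr^2. \tag{2.5}$$

**Proof.** Put $\mu=2\nu_HT^2r$ and $\varepsilon=\nu_Hr^2/6$, and let $u\in\mathcal B$. The optimality conditions for $u_t$ and $d_t$ give

$$g_t^\top(u_t-u)\le\tfrac{\beta_t}2\big(\|u-u_{t-1}\|^2-\|u-u_t\|^2-\|u_t-u_{t-1}\|^2\big),$$

$$\hat g_t^\top(d_t-u_t)\le\tfrac{\beta_t}2\big(\|u_t-u_{t-1}\|^2-\|d_t-u_t\|^2-\|d_t-u_{t-1}\|^2\big).$$

Adding them, we obtain

$$g_t^\top(d_t-u)\le\tfrac{\beta_t}2\big(\|u-u_{t-1}\|^2-\|u-u_t\|^2\big)+\zeta_t.$$

The weights are nondecreasing and $\mathcal B$ has diameter $2D$. Summation therefore yields

$$\sum_{i=1}^tg_i^\top(d_i-u)\le2D^2\beta_t+2D^2\beta_{t+1}\le4D^2\beta_{T+1}. \tag{2.6}$$

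The points $w_t$ and $p_{t-1}+u_{t-1}/2$ lie within distance $r$ of $p_0$. By the hypothesis and (2.1), $\|g_t-\hat g_t\|\le\frac\mu2\|d_t-u_{t-1}\|+2\varepsilon$. Consequently,

$$\zeta_t\le\Big(\frac\mu4-\frac{\beta_t}2\Big)\big(\|d_t-u_t\|^2+\|d_t-u_{t-1}\|^2\big)+4\varepsilon D\le2D^2\max\{\mu-2\beta_t,0\}+4\varepsilon D.$$

Thus $\beta_{t+1}\le\max\{\beta_t,\mu\}+2\varepsilon/D$, and so $\beta_{T+1}\le\mu+2T\varepsilon/D$. The right-hand side of (2.6) is then at most $(8+\frac43)\nu_Hr^3$.

Two Taylor expansions at $w_i$ give $f(p_i)-f(p_{i-1})\le g_i^\top d_i+\varepsilon D+\nu_HD^3/24$. With (2.6), this shows that

$$f(p_t)-f(p_0)\le\sum_{i=1}^tg_i^\top u+\Big(8+\frac43+\frac16+\frac1{24}\Big)\nu_Hr^3.$$

The choice $u=0$ proves (2.3), and also (2.4) when $\bar g=0$. Otherwise (2.4) follows with $t=T$ and $u=-D\bar g/\|\bar g\|$.

Finally, $\|w_t-\bar w\|\le r$ for all $t$. Expanding $\nabla f(w_t)$ at $\bar w$ and averaging gives $\|\frac1T\sum_t\nabla f(w_t)-\nabla f(\bar w)\|\le\nu_Hr^2/2$. Together with (2.1), this proves (2.5). □

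We can now relate both optimality measures to the step size. Let $L=c+11\nu_H$.

**Lemma 2.2** *Under Assumption 2.1, every unsuccessful iteration of Algorithm 2.2 satisfies*

$$\|\nabla f(y_k)\|\le Ln^{-4/9}\alpha_k^2\quad\text{and}\quad\lambda_{\min}(\nabla^2f(y_k))\ge-L\alpha_k. \tag{2.7}$$

**Proof.** Write $\alpha=\alpha_k$, so that $T^2r^3=\alpha^3$ and $r\le\alpha$. Each sweep starts within distance $(T^2-1)r$ of $x_k$. By (2.1), Lemma 2.1 applies to all of them.

Let $\bar g$ belong to the selected sweep. Since the search failed, summing (2.4) over the sweeps gives

$$-c\alpha^3\le-T^2r\|\bar g\|+10\nu_H\alpha^3.$$

Hence $\|\bar g\|\le(c+10\nu_H)r^2$. The first claim follows from (2.5) and $r^2\le n^{-4/9}\alpha^2$.

Let $\lambda=\lambda_{\min}(\nabla^2f(y_k))$. We may assume $\lambda<0$. The point $y_k$ is a convex combination of the points $p_t$ of its sweep. These lie within distance $\alpha$ of $y_k$, and repeated use of (2.3) gives $f(p_t)\le f(x_k)+10\nu_H\alpha^3$. Expanding $f(p_t)$ at $y_k$ and taking the same convex combination, we get

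$$f(y_k)\le f(x_k)-\tfrac12\lambda\alpha^2+\big(10+\tfrac16\big)\nu_H\alpha^3.$$

By (2.1), $v_k^\top\nabla^2f(y_k)v_k\le\lambda+2\nu_H\alpha$. Both poll points failed, so averaging their Taylor expansions gives

$$f(x_k)-c\alpha^3\le f(y_k)+2\alpha^2(\lambda+2\nu_H\alpha)+\tfrac43\nu_H\alpha^3.$$

The last two inequalities imply $-\frac32\lambda\le(c+\frac{31}2\nu_H)\alpha$, which proves the second claim. □

**Theorem 2.1** *Under Assumptions 2.1 and 2.2, Algorithm 2.2 has infinitely many unsuccessful iterations. Along them,*

$$\max\big\{\|\nabla f(y_k)\|,\,-\lambda_{\min}(\nabla^2f(y_k))\big\}\to0.$$

**Proof.** The sum of $c\alpha_k^3$ over successful iterations is at most $\Delta$. A success never reduces the step size, so infinitely many iterations are unsuccessful. If there are finitely many successes, $\alpha_k$ eventually decreases geometrically. Otherwise the successful step sizes tend to zero, and $\alpha_k$ is at most $\gamma$ times the most recent one. In both cases $\alpha_k\to0$, and Lemma 2.2 applies. □

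## 3 Worst case complexity

Given $\epsilon_g,\epsilon_H>0$, define

$$\bar\alpha=\min\Big\{\frac{\epsilon_H}L,\ n^{2/9}\Big(\frac{\epsilon_g}L\Big)^{1/2}\Big\},\qquad\underline\alpha=\min\{\alpha_0,\theta\bar\alpha\}.$$

Let $k_\epsilon$ be the first unsuccessful iteration with $\alpha_k\le\bar\alpha$. It exists by the proof of Theorem 2.1, and its poll center satisfies (1.1) by Lemma 2.2.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2,*

$$k_\epsilon\le\Big(1+\frac{\ln\gamma}{\ln(1/\theta)}\Big)\frac{\Delta}{c\,\underline\alpha^3}+\frac{\ln(\alpha_0/\underline\alpha)}{\ln(1/\theta)}. \tag{3.1}$$

*In particular, for $\epsilon_g,\epsilon_H\in(0,1)$, Algorithm 2.2 generates a point satisfying (1.1) within*

$$\mathcal O\big(n^{4/3}\epsilon_g^{-3/2}+n^2\epsilon_H^{-3}\big)$$

*evaluations. The constant depends only on $\nu_H,\Delta,\alpha_0,c,\gamma$, and $\theta$.*

**Proof.** Before iteration $k_\epsilon$, the step size is reduced only when it exceeds $\bar\alpha$. Hence $\alpha_k\ge\underline\alpha$ for all $k\le k_\epsilon$. Let $S$ and $U$ count the successful and unsuccessful iterations before $k_\epsilon$. Sufficient decrease gives $S\le\Delta/(c\underline\alpha^3)$, and the update rule gives $\underline\alpha\le\alpha_0\gamma^S\theta^U$. These two inequalities imply (3.1).

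For the last claim, note that $\underline\alpha^{-3}=\mathcal O(\epsilon_H^{-3}+n^{-2/3}\epsilon_g^{-3/2})$ and that each iteration costs at most $41n^2$ evaluations. □

When $\nu_H$ is known, the method can recognize iteration $k_\epsilon$ and stop there. Taking $c=\nu_H$, $\alpha_0=\bar\alpha$, $\theta=1/2$, and $\gamma=2$ in (3.1) gives the following.

**Corollary 3.1** *Under Assumptions 2.1 and 2.2, with these parameters, the method returns a point satisfying (1.1) after at most*

$$C\big(n^2+n^{4/3}\Delta\,\nu_H^{1/2}\epsilon_g^{-3/2}+n^2\Delta\,\nu_H^2\,\epsilon_H^{-3}\big)$$

*evaluations, where $C$ is an absolute constant.*

## 4 A lower bound for all deterministic methods

A *deterministic method* is any rule that selects each evaluation point as a function of the values already observed. The rule may depend on the dimension, the tolerances, and the problem constants, and its points may lie anywhere in the space. If the method stops and returns a point, we regard that point as its next evaluation point. We extend the rule arbitrarily wherever it is undefined.

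**Theorem 4.1** *There is an absolute constant $C_0$ with the following property. Let $\Delta,\nu_H,\epsilon_H>0$ and $N=\Delta\nu_H^2\epsilon_H^{-3}$, and suppose that*

$$N\ge C_0\quad\text{and}\quad n\ge C_0\ln^2N. \tag{4.1}$$

*For every deterministic method on $\mathbb R^n$, there is a $C^\infty$ function $f$ such that:*

*i) $0\le f\le\Delta$, the Hessian is $\nu_H$-Lipschitz, and $\|\nabla^2f\|\le C_0\epsilon_HN^{1/5}$ everywhere;*

*ii) $\lambda_{\min}(\nabla^2f)\le-2\epsilon_H$ at each of the first $\lceil n^2N/C_0\rceil$ points that the method generates on $f$.*

The proof uses a resisting oracle [19]. As in the chain constructions of [4, 5], the function consists of stages that are uncovered one after another. Section 4.1 builds a stage that hides negative curvature from order $n^2$ evaluations. Such a stage occupies order $n$ variables, so we cannot give each stage its own. Section 4.2 reuses the same variables for all stages by means of a binary counter, and Section 4.3 analyzes the resulting function.

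The notation of this section is independent of the algorithms above. The letter $C$ denotes absolute constants, and $\partial_e$ denotes differentiation along $e$. We use Hoeffding's inequality in the following form: if $\sigma$ is a vector of independent uniform signs, then $\mathbb P(|\sigma^\top v|>t\|v\|)\le2e^{-t^2/2}$. Randomness serves only to prove existence.

### 4.1 Hiding curvature from a finite set of points

We start with an indefinite quadratic form that vanishes at given vectors and acts weakly on given directions.

**Lemma 4.1** *Let $m\ge7$ and $M\le m^2/2$. Let $w_1,\dots,w_M\in\mathbb R^{2m}$, and let $V\subset\mathbb R^{2m}$ have at most $M^2$ elements. There is a symmetric matrix $W$ with $\|W\|=1$ and $\lambda_{\min}(W)=-1$ such that*

$$w_i^\top Ww_i=0\quad(1\le i\le M),\qquad\|Wv\|\le\frac{56\ln m}{\sqrt m}\|v\|\quad(v\in V).$$

**Proof.** Write vectors of $\mathbb R^{2m}$ as $v=(v',v'')$ with $v',v''\in\mathbb R^m$. In $\mathbb R^{m\times m}$ with the Frobenius inner product, let $\mathcal P$ be the orthogonal projector onto the orthogonal complement of the matrices $w_i'(w_i'')^\top$. Its rank is at least $m^2/2$.

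Let $a,b\in\mathbb R^m$ be independent vectors of uniform signs, and put $A=\mathcal P(ab^\top)$. Then $\|A\|_F^2\le m^2$ and $\mathbb E\|A\|_F^2=\operatorname{rank}\mathcal P$. Hence $\|A\|_F^2\ge m^2/4$ with probability at least $1/3$. Since $\|A\|_F^2=a^\top Ab\le m\|A\|$, we have $\|A\|\ge m/4$ on this event.

Let $t=14\ln m$ and fix a matrix $Z$. Hoeffding's inequality, applied to each row, gives $\|Zb\|\le\sqrt t\,\|Z\|_F$ except with probability $2me^{-t/2}$. Applying it once more to $a$, we get

$$\mathbb P\big(|a^\top Zb|>t\|Z\|_F\big)\le2(m+1)e^{-t/2}\le4m^{-6}.$$

The $l$-th entry of $Av''$ equals $a^\top Zb$ with $Z=\mathcal P(e_l(v'')^\top)$, and $\|Z\|_F\le\|v''\|$. The entries of $A^\top v'$ have the same form. As $v$ ranges over $V$, there are at most $2mM^2\le m^5/2$ such entries. Therefore, except with probability $2/m<1/3$,

$$\|Av''\|\le t\sqrt m\,\|v''\|\quad\text{and}\quad\|A^\top v'\|\le t\sqrt m\,\|v'\|\qquad(v\in V).$$

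Choose $A$ satisfying these bounds and $\|A\|\ge m/4$, and set

$$W=\frac1{\|A\|}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$

This matrix has norm one and a spectrum symmetric about zero. Moreover $(w_i')^\top Aw_i''=0$ by the definition of $\mathcal P$. All the claims follow. □

Evaluation points can be arbitrarily far apart, while our function must have a bounded range. We therefore center the quadratic form at a weighted mean of the nearby evaluation points.

**Lemma 4.2** *Let $m$ exceed a suitable absolute constant, and let $y_1,\dots,y_M\in\mathbb R^{2m}$ with $1\le M\le m^2/2$. There are $C^\infty$ functions $\omega,q$ on $\mathbb R^{2m}$ with $|q|\le\omega$, and a unit vector $e$, such that:*

*i) $q(y_i)=0$ and $\omega(y_i)\le1$ for all $i$;*

*ii) on $\{\omega\le5\}$, one has $\partial_e^2\omega\ge1$ and $\partial_e^2q\le-1$, and the derivatives of $\omega$ and $q$ of orders one to three have norm at most $C$.*

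**Proof.** Put $\ell=1+2\log_2m$ and define

$$d_i(y)=\sqrt{1+\|y-y_i\|^2},\qquad d=\min_id_i,\qquad p_i=\frac{d_i^{-\ell}}{\sum_ld_l^{-\ell}},\qquad\pi=\sum_ip_iy_i.$$

For $r=1,2,3$, direct differentiation gives $\|\nabla^r\ln d_i\|\le Cd_i^{-r}$. Hence $\|\nabla^r(d_i^{-\ell})\|\le C(\ell/d)^rd_i^{-\ell}$, and the same relative bound holds for the denominator of $p_i$. The quotient rule then gives the first inequality in

$$\|\nabla^rp_i\|\le C(\ell/d)^rp_i,\qquad\sum_ip_id_i\le3d. \tag{4.2}$$

For the second, the terms with $d_i\le2d$ contribute at most $2d$. Every other term is at most $d(d/d_i)^{\ell-1}\le d/M$.

Apply Lemma 4.1 with $w_i=y_i-\pi(y_i)$ and $V=\{y_i-y_l\}_{i,l}$. Write $W=BSB$, where $B=|W|^{1/2}$ and $S=\operatorname{sign}(W)$. Let $e$ be a unit vector with $We=-e$, so that $Be=e$ and $Se=-e$. Since $\|Bv\|^2\le\|v\|\,\|Wv\|$,

$$\|B(y_i-y_l)\|\le\kappa\|y_i-y_l\|,\qquad\kappa=(56\ln m)^{1/2}m^{-1/4}.$$

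Define

$$\xi(y)=B(y-\pi(y)),\qquad\omega=\|\xi\|^2,\qquad q=\xi^\top S\xi.$$

Then $|q|\le\omega$ and $q(y_i)=w_i^\top Ww_i=0$. At $y=y_l$ we have $d=1$, so (4.2) gives $\|\xi(y_l)\|\le\kappa\sum_ip_id_i\le3\kappa\le1$ for large $m$. This proves i).

Fix $y$, and let $y_l$ be a nearest point of the list. Then $\|y_i-y_l\|\le2d_i$ for every $i$. Since $\sum_i\nabla^rp_i=0$,

$$\|\nabla^r(B\pi)(y)\|\le\sum_i\|\nabla^rp_i\|\,\|B(y_i-y_l)\|\le C\kappa\,\ell^rd^{1-r}\le\frac1{10}\qquad(r=1,2,3)$$

for large $m$. The first three derivatives of $\xi$ are thus bounded by $11/10$. This gives the derivative bounds in ii), because $\|\xi\|\le\sqrt5$ on $\{\omega\le5\}$.

We also have $\|\partial_e\xi-e\|\le0.1$ and $\|\partial_e^2\xi\|\le0.1$. On $\{\omega\le5\}$, it follows that

$$\partial_e^2\omega\ge2(0.9)^2-0.2\sqrt5>1,\qquad\partial_e^2q\le2(-1+0.2+0.01)+0.2\sqrt5<-1.\qquad\square$$

The counter needs only the function $\omega$, which can be built in far fewer variables.

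**Lemma 4.3** *Let $z_1,\dots,z_Q\in\mathbb R^b$, $\ell\ge\ln(8Q)$, and $b\ge800\ell$. There is a $C^\infty$ function $\omega\ge0$ with $\omega(z_i)\le1$ for all $i$ such that, on $\{\omega\le5\}$,*

$$\lambda_{\max}(\nabla^2\omega)\ge\tfrac12,\qquad\|\nabla\omega\|+\|\nabla^2\omega\|\le C,\qquad\|\nabla^3\omega\|\le C\big(1+\ell/\sqrt b\big).$$

**Proof.** Let $R=(8\ell)^{-1/2}$, and denote the coordinates of $z$ by $z^{(l)}$. For signs $\sigma_l$, define

$$U(z)=\frac R{\sqrt b}\sum_{l=1}^b\sigma_l\begin{pmatrix}\cos(z^{(l)}/R)\\\sin(z^{(l)}/R)\end{pmatrix},\qquad\omega=\|U\|^2.$$

With random signs, each component of $U(z_i)$ exceeds $1/2$ in absolute value with probability at most $2e^{-\ell}$. Since $4Qe^{-\ell}\le1/2$, some choice of signs gives $\omega(z_i)\le1$ for all $i$.

Differentiation gives $\|\nabla U\|\le1$, $\|\nabla^2U\|\le1/(R\sqrt b)\le1/10$, and $\|\nabla^3U\|\le8\ell/\sqrt b$. These imply the derivative bounds.

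At every point, the Jacobian of $U$ has two rows and Frobenius norm one. Some unit vector $e$ therefore satisfies $\|\partial_eU\|^2\ge1/2$. If $\omega\le5$ at that point, then $\partial_e^2\omega\ge1-0.2\sqrt5>1/2$. □

### 4.2 A recursive family of functions

Let $n$ exceed a suitable absolute constant, and put

$$m=\lfloor n/4\rfloor,\qquad M=\lfloor m^2/2\rfloor\ge n^2/40,\qquad b=\lfloor\sqrt n\rfloor.$$

For $j\ge0$, define

$$\tau_j=2^{-j/30},\quad s_j=\tau_j^{-7},\quad\delta_j=2s_j^2,\quad\eta_j=4\delta_{2\lfloor j/2\rfloor+2},\quad N_j=2^{\lceil j/2\rceil},\quad Q_j=MN_j.$$

For $j\ge1$, these numbers satisfy

$$4\delta_j\le\eta_{j-1},\qquad\eta_j\le8\delta_j,\qquad\eta_j=\eta_{j-1}\ \text{ if $j$ is odd}. \tag{4.3}$$

We construct functions of each order $j\le\sqrt n/1000$.

**Ramps.** Fix a convex $C^\infty$ function $\phi$ that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. When working at order $j$, we write $\tau=\tau_j$ and

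$$\phi_a(t)=\tau\,\phi\big((a-t)/\tau\big),\qquad\chi=\phi_4-\phi_3.$$

The following properties are immediate.

- The function $\phi_a$ is convex. It has slope $-1$ on $(-\infty,a-\tau]$ and vanishes on $[a,\infty)$.
- One has $0\le\phi_a(t)\le\max\{a-t,0\}$, and $|\phi_a^{(r)}|\le C\tau^{-r}$ for $r=1,2,3$.
- For $a\le a'$, the difference $\phi_{a'}-\phi_a$ is nonnegative and nonincreasing. It equals $a'-a$ on $(-\infty,a-\tau]$.

In particular $0\le\chi\le1$, with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[4,\infty)$.

**Keys.** A *key of order $j\ge1$* is a function $\omega(z)=\tilde\omega(z/s_j)$ on $\mathbb R^b$, where $\tilde\omega$ is given by Lemma 4.3 with $\ell=2\ln n+j$. For large $n$ and $j\le\sqrt n/1000$, we have $b\ge800\ell$ and $\ell\ge\ln(8Q_{j-1})$. Hence any $Q_{j-1}$ points of $\mathbb R^b$ lie in $\{\omega\le1\}$ for some key of order $j$.

On $\{\omega\le5\}$, a key satisfies

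$$\lambda_{\max}(\nabla^2\omega)\ge1/\delta_j. \tag{4.4}$$

For $2\le a\le5$, the function $\phi_a\circ\omega$ vanishes outside that set. Since $\ell/\sqrt b\le1+j\le C\tau_j^{-3}$, the chain rule gives, everywhere,

$$\|\nabla^r(\phi_a\circ\omega)\|\le C(\tau_js_j)^{-r}=C\tau_j^{6r}\qquad(0\le r\le3). \tag{4.5}$$

**Pairs.** We now define *pairs $(F,\Psi)$ of order $j$*, which are functions on $\mathbb R^{2m+jb}$, together with numbers $E_j$. The function $F$ is the objective, and $E_j$ will bound its range. The function $\Psi$ marks the region where all its stages have been passed.

A pair of order zero is

$$F=4+\chi(\omega)\,q+\Lambda\,(\phi_5-\phi_2)(\omega),\qquad\Psi=1-\chi(\omega), \tag{4.6}$$

where $\omega$ and $q$ come from Lemma 4.2. That lemma lets us fix an absolute constant $\Lambda$ such that

$$\|\nabla^2(\chi(\omega)q+\eta\Psi)\|\le\Lambda-1\qquad(0\le\eta\le\eta_0). \tag{4.7}$$

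We put $E_0=8+3\Lambda$.

A pair of order $j\ge1$ is built from a key $\omega$ of order $j$, a pair $(F_1,\Psi_1)$ of order $j-1$, and a second pair $(F_2,\Psi_2)$ chosen as follows.

- If $j$ is odd, $(F_2,\Psi_2)$ is any pair of order $j-1$, and we put $E_j'=E_{j-1}$.
- If $j$ is even, $(F_2,\Psi_2)=(0,1)$, and we put $E_j'=0$.

Set

$$K_j=E_{j-1}+E_j'+\eta_j+\delta_j,\qquad E_j=(1+\tau_j)K_j+6\delta_j,$$

$$\psi=K_j(\phi_{4+\tau}-\phi_4)+\delta_j(\phi_{4+\tau}-\phi_2).$$

For $x\in\mathbb R^{2m+(j-1)b}$ and $z\in\mathbb R^b$, with $\omega=\omega(z)$, define

$$F(x,z)=\chi(\omega)\big(F_1(x)+E_j'+\eta_j\big)+\big(1-\chi(\omega)\big)F_2(x)+\delta_j\phi_4(\omega)\Psi_1(x)+\psi(\omega), \tag{4.8}$$

$$\Psi(x,z)=\big(1-\chi(\omega)\big)\Psi_2(x). \tag{4.9}$$

At odd orders, the variable $z$ switches from $F_1$ to $F_2$ on the same variables $x$, which doubles the number of stages. At even orders, it replaces the marker $\Psi_1$ by one that varies more slowly. The function $\psi$ supplies negative curvature during the switch.

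### 4.3 Proof of the lower bound

We establish three properties of these pairs. The first is that the range grows only in proportion to the number $N_j$ of stages, while the third derivative stays bounded.

**Lemma 4.4** *There is an absolute constant $C_1\ge1$ such that every pair of order $j$ satisfies $0\le\Psi\le1$ and*

$$0\le F\le E_j\le C_1N_j,\qquad\|\nabla^2F\|\le C_1N_j^{1/5},\qquad\|\nabla^3F\|\le C_1.$$

**Proof.** The bounds on $\Psi$ are clear. At order zero, $|\chi(\omega)q|\le4$ gives $0\le F\le E_0$. At higher orders, $0\le F\le E_j$ follows by induction from (4.8), because $0\le\phi_4(\omega)\le4$ and $0\le\psi\le\tau_jK_j+3\delta_j$.

For both parities of $j$, we have $(E_{j-1}+E_j')/N_j=E_{j-1}/N_{j-1}$. Also $N_j\ge\tau_j^{-15}$, so $\delta_j/N_j\le2\tau_j$. Using (4.3), we obtain

$$\frac{E_j}{N_j}\le(1+\tau_j)\Big(\frac{E_{j-1}}{N_{j-1}}+30\tau_j\Big).$$

As $\sum_j\tau_j<\infty$, this proves $E_j\le CN_j$. In particular $K_j\le E_j\le C\tau_j^{-15}$.

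At even orders $\Psi=1-\chi(\omega)$. At odd orders $\Psi$ is a product of two such functions, of orders $j$ and $j-1$. By (4.5) and Lemma 4.2, $\|\nabla^r\Psi\|\le C\tau_j^{6r}$ for $0\le r\le3$.

For $r=1,2,3$, let $a_{j,r}$ be the supremum of $\|\nabla^rF\|$ over all points and all pairs of order $j$. Lemma 4.2 gives $a_{0,r}\le C$. Apply the Leibniz rule to (4.8). The terms in which all derivatives fall on $F_1$ or $F_2$ form a convex combination, of norm at most $a_{j-1,r}$. Bounding the other terms by (4.5), we get

$$a_{j,r}\le a_{j-1,r}+C\tau_j^{6r-15}+C\sum_{i=1}^{r-1}\tau_j^{6i}\,a_{j-1,r-i}.$$

Summing geometric series gives first $a_{j,1}\le C\tau_j^{-9}$, and then $a_{j,2}\le C\tau_j^{-3}\le CN_j^{1/5}$. For $r=3$ the recursion becomes $a_{j,3}\le a_{j-1,3}+C\tau_j^3$, so $a_{j,3}\le C$. □

The second property is that negative curvature is present wherever $\Psi<1$. The induction requires a slightly stronger statement.

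**Lemma 4.5** *Let $(F,\Psi)$ be a pair of order $j$, and let $0\le\eta\le\eta_j$. At every point where $\Psi<1$,*

$$\lambda_{\min}\big(\nabla^2(F+\eta\Psi)\big)\le-1.$$

**Proof.** Put $\Phi=F+\eta\Psi$. We use the identity

$$\partial_e^2(g\circ\omega)=g''(\omega)(\partial_e\omega)^2+g'(\omega)\,\partial_e^2\omega. \tag{4.10}$$

Suppose first that $j=0$. Then $\Psi<1$ implies $\omega<4$. The function $g=\phi_5-\phi_2$ is concave and nonincreasing on $[0,4]$, with slope $-1$ on $[2,4]$. Take $e$ from Lemma 4.2. If $\omega\le2$, then $\chi(\omega)=1$ and its derivatives vanish, so $\partial_e^2\Phi\le\partial_e^2q\le-1$. If $2<\omega<4$, then (4.7) and (4.10) give $\partial_e^2\Phi\le(\Lambda-1)-\Lambda=-1$.

Now let $j\ge1$, and fix $(x,z)$ with $\Psi(x,z)<1$. It suffices to find curvature at most $-1$ in $x$ with $z$ fixed, or in $z$ with $x$ fixed.

*Case 1: $\omega(z)\ge4$.* Here $\Psi_2(x)=\Psi(x,z)<1$, so $j$ is odd and $\eta\le\eta_{j-1}$. Up to a constant, $\Phi(\cdot,z)=F_2+\eta\Psi_2$. The induction hypothesis applies.

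*Case 2: $\omega(z)\le2$ and $\Psi_1(x)<1$.* Up to a constant, $\Phi(\cdot,z)=F_1+\delta_j\phi_4(\omega(z))\Psi_1$. The coefficient of $\Psi_1$ lies in $[0,4\delta_j]\subset[0,\eta_{j-1}]$. The induction hypothesis applies again.

*Case 3: either $2<\omega(z)<4$, or $\omega(z)\le2$ and $\Psi_1(x)=1$.* Put

$$\Gamma=F_1(x)+E_j'+\eta_j-F_2(x)-\eta\Psi_2(x).$$

By Lemma 4.4, $0\le\Gamma\le K_j-\delta_j$. Up to a constant, $\Phi(x,\cdot)=g\circ\omega$, where

$$g=\Gamma(\phi_4-\phi_3)+\delta_j\Psi_1(x)\,\phi_4+K_j(\phi_{4+\tau}-\phi_4)+\delta_j(\phi_{4+\tau}-\phi_2).$$

On $[0,4]$ the function $\phi_{4+\tau}$ is affine, so

$$g''=\big(\Gamma+\delta_j\Psi_1(x)-K_j\big)\phi_4''-\Gamma\phi_3''-\delta_j\phi_2''\le0.$$

All four terms of $g$ are nonincreasing. The last has slope $-\delta_j$ on $[2,4]$. When $\Psi_1(x)=1$, the second has slope $-\delta_j$ on $[0,2]$. In either situation $g'(\omega(z))\le-\delta_j$. By (4.4) and (4.10), some unit vector $e\in\mathbb R^b$ satisfies $\partial_e^2(g\circ\omega)(z)\le-1$. □

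The third property is that a pair can be chosen to keep a given method out of the marked region.

**Lemma 4.6** *For every deterministic method $\mathcal A$ on $\mathbb R^{2m+jb}$, there is a pair $(F,\Psi)$ of order $j$ such that $\Psi=0$ at the first $Q_j$ points that $\mathcal A$ generates on $F$.*

**Proof.** For $j=0$, answer the first $M$ requests of $\mathcal A$ with the value $4+3\Lambda$, and apply Lemma 4.2 to the requested points. At these points, the pair (4.6) has $F=4+3\Lambda$ and $\Psi=0$. They are therefore the points that $\mathcal A$ generates on $F$.

Let $j\ge1$. Define a method $\mathcal A_1$ in the variables $x$ by simulating $\mathcal A$. When $\mathcal A$ requests $(x,z)$, the method $\mathcal A_1$ requests $x$. It adds the fixed number $E_j'+\eta_j+\psi(0)$ to the value received, and passes the sum to $\mathcal A$.

The induction hypothesis gives a pair $(F_1,\Psi_1)$ for $\mathcal A_1$. Let $(x_i,z_i)$, $1\le i\le Q_{j-1}$, be the requests of $\mathcal A$ when $\mathcal A_1$ runs on $F_1$. Then $\Psi_1(x_i)=0$. Choose a key of order $j$ with $\omega(z_i)\le1$ for all $i$. On $[0,1]$, we have $\chi=1$ and $\psi=\psi(0)$. Hence, for any choice of $(F_2,\Psi_2)$,

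$$F(x_i,z_i)=F_1(x_i)+E_j'+\eta_j+\psi(0),\qquad\Psi(x_i,z_i)=0.$$

The simulation thus agrees with the run of $\mathcal A$ on $F$ for $Q_{j-1}$ requests. If $j$ is even, then $Q_j=Q_{j-1}$ and we are done.

If $j$ is odd, define a second method $\mathcal A_2$ that resumes the simulation from there. When $\mathcal A$ requests $(x,z)$, the method $\mathcal A_2$ requests $x$. It passes to $\mathcal A$ the right-hand side of (4.8), with the value received in place of $F_2(x)$. This is a deterministic method, because $F_1$, $\Psi_1$, and $\omega$ are already fixed.

Let $(F_2,\Psi_2)$ be the pair that the induction hypothesis gives for $\mathcal A_2$. The simulation again agrees with the run of $\mathcal A$ on $F$. By (4.9), $\Psi$ vanishes at the next $Q_{j-1}$ requests. Since $Q_j=2Q_{j-1}$, the proof is complete. □

**Proof of Theorem 4.1.** Take $C_0\ge\max\{640C_1^3,\,9\cdot10^6\}$, and large enough that (4.1) implies the size requirements on $n$ made above. Let $J$ be the largest even integer with $N_J=2^{J/2}\le N/(8C_1^3)$. Then

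$$0\le J\le3\ln N\le\frac{\sqrt n}{1000},\qquad2m+Jb\le n,\qquad Q_J\ge\frac{n^2}{40}\cdot\frac N{16C_1^3}\ge\frac{n^2N}{C_0}.$$

Let $P$ project $\mathbb R^n$ onto its first $2m+Jb$ coordinates. For a pair $(F,\Psi)$ of order $J$, set

$$f(x)=\frac{2\epsilon_H}{\mu^2}F(\mu Px),\qquad\mu=\frac{\nu_H}{2C_1\epsilon_H}.$$

Lemma 4.4 gives

$$0\le f\le\frac{8C_1^3\epsilon_H^3}{\nu_H^2}N_J\le\Delta,\qquad\|\nabla^2f\|\le2C_1\epsilon_HN^{1/5},\qquad\|\nabla^3f\|\le2C_1\epsilon_H\mu=\nu_H.$$

This proves i) for every such pair.

Through this fixed change of scale, the given method induces a deterministic method on $\mathbb R^{2m+Jb}$. Choose the pair by Lemma 4.6. By Lemma 4.5 with $\eta=0$, we have $\lambda_{\min}(\nabla^2F)\le-1$ at the first $Q_J$ points of the induced method. Hence $\lambda_{\min}(\nabla^2f)\le-2\epsilon_H$ at the first $Q_J$ points of the given one, which proves ii). □

We can now compare the two bounds. Let $\mathcal Q$ be the smallest budget within which some deterministic method returns a point satisfying (1.1) for every $f$ obeying Assumptions 2.1 and 2.2.

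**Corollary 4.1** *Suppose that (4.1) holds and that $\epsilon_g\ge n^{-4/9}\epsilon_H^2/\nu_H$. Then*

$$\mathcal Q=\Theta\big(n^2\Delta\,\nu_H^2\,\epsilon_H^{-3}\big)$$

*with absolute constants, and Algorithm 2.2 with the parameters of Corollary 3.1 attains this order. The same holds if $\nabla f$ is also required to be $\nu_g$-Lipschitz, for any $\nu_g\ge C_0(\Delta\nu_H^2\epsilon_H^2)^{1/5}$.*

**Proof.** Theorem 4.1 gives $\mathcal Q\ge n^2N/C_0$ for both classes, since $\epsilon_HN^{1/5}=(\Delta\nu_H^2\epsilon_H^2)^{1/5}$. Under the condition on $\epsilon_g$, each of the three terms in Corollary 3.1 is at most $n^2N$. □

For fixed $\Delta$, $\nu_g$, and $\nu_H$, the condition on $\nu_g$ holds once $\epsilon_H$ is small. Corollary 4.1 therefore applies to the function class of [14]. With $\epsilon_g=\epsilon_H=\epsilon$ small and $n$ satisfying (4.1), the optimal deterministic order on that class is $n^2\epsilon^{-3}$, in place of the $n^5\epsilon^{-3}$ of (1.2).

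## 5 Concluding remarks

In the range of Corollary 4.1, the power of $\epsilon_H$ obtained in [14] is sharp, and the optimal power of $n$ is two. Up to a constant factor, a deterministic method must pay for a full Hessian approximation for every decrease of order $\epsilon_H^3/\nu_H^2$ in the objective. Reusing or updating earlier curvature information cannot avoid this cost in the worst case. At fixed small tolerances, randomization is thus necessary for the nearly linear dependence on $n$ achieved in [21, 23].

We make no optimality claim when $n$ is below the threshold in (4.1), or when $\epsilon_g$ is so small that the first term of (1.3) dominates. The absolute constants in the lower bound are large, and we have not tried to reduce them. Algorithm 2.2 relies on exact values at closely spaced points, and its numerical performance and behavior under noise remain to be studied.
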